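# The price of truncation in the Parzen–Rosenblatt type density estimator for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Parzen–Rosenblatt type estimator adapts a kernel to the circle by truncating it rather than wrapping it. We determine what this costs in mean integrated squared error for non-uniform von Mises, wrapped normal and wrapped Cauchy densities. No bounded integrable kernel, with bandwidths tending to zero, attains the rate of a wrapped flat-top kernel. The loss can nevertheless be reduced to a power of the iterated logarithm $\log^* n$. A loss factor $O((\log^*n)^\sigma)$ is attainable if and only if $\sigma>1/2$ for the first two models, and if and only if $\sigma\ge 1/2$ for the third. These statements follow from a series test valid for a class of analytic densities.

KEYWORDS: circular data; density estimation; superkernel; spectral gap; iterated logarithm.

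AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62H11, 62G20, 42A38

## 1 Introduction

Let $X_1,\dots,X_n\in[0,2\pi[$ be independent angles with common density $f$. By a kernel we mean a bounded integrable function $K:\mathbb R\to\mathbb R$ with $\int K>0$. The Parzen–Rosenblatt (PR) type estimator of Tenreiro (2022, 2023, 2024) is

$$\hat f_n(\theta;K,h)=\frac{d_h(K)}{n}\sum_{i=1}^nK_h(\theta-X_i),\tag{1}$$

where $h=h_n\to0$, $K_h$ is the $2\pi$-periodic function equal to $K(\theta/h)/h$ on $[-\pi,\pi[$, and $d_h(K)^{-1}=\int_{-\pi/h}^{\pi/h}K$. The part of the kernel outside $[-\pi/h,\pi/h]$ is thus discarded. Tenreiro (2024) shows that the main consistency properties of the PR-estimator for linear data survive this truncation. We ask whether its best rates of convergence survive too.

On the line, those rates are obtained with superkernels, or flat-top kernels, whose Fourier transform is constant near the origin. One such kernel gives a mean integrated squared error (MISE) of order $n^{-1}\log n$ for the Cauchy density and $n^{-1}\sqrt{\log n}$ for the normal density. See Watson and Leadbetter (1963), Davis (1977), Devroye (1992) and, for this formulation, Chacón, Montanero, and Nogales (2007, Theorem 5). On the circle, the same rates are reached by wrapping a flat-top kernel (Politis, 2001; Tsuruta, 2026, Theorem 4). A superkernel cannot have exponentially decreasing tails, so truncation might be expected to do harm. On the other hand, the kernel and the truncation points may be chosen so that the errors cancel. To our knowledge, neither an obstruction valid for all kernels nor a construction exploiting such cancellations has been given.

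The answer involves the iterated logarithm. Put $t_0=1$ and $t_{l+1}=2^{t_l}$, and let $\log^*x$ be the least $l\ge0$ with $x\le t_l$. We prove that, for non-uniform members of the three models below, estimator (1) never attains the optimal rate. It attains that rate multiplied by $(\log^*n)^\sigma$, for some kernel and some $h_n\to0$, exactly in the cases listed.

| Model | Optimal rate for convolution estimators | Attainable $\sigma$ |
|---|---|---|
| wrapped Cauchy | $n^{-1}\log n$ | $\sigma\ge1/2$ |
| von Mises | $n^{-1}\log n/\log\log n$ | $\sigma>1/2$ |
| wrapped normal | $n^{-1}\sqrt{\log n}$ | $\sigma>1/2$ |

Behind this table is a square-summability condition. It recalls the one in Beurling's gap theorem and in the Beurling–Malliavin theory (see Koosis, 1988), but it has one term for each tower $t_l$ instead of one for each dyadic scale. Those theorems are not used here.

Section 2 recalls the Fourier expression of the MISE. Section 3 limits the number of frequencies that a truncated kernel can reproduce, and Section 4 shows that this limit is reached. The rates are derived in Section 5, and Section 6 contains some final remarks.

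## 2 Mean integrated squared error

For integrable $L$ we write $\widehat L(\xi)=\int L(u)e^{-i\xi u}du$ and $L^S=L\mathbb 1_{[-S,S]}$. The letter $C$ denotes constants that may change from line to line. We set $T=\pi/h$ and only consider bandwidths so small that $\widehat{K^T}(0)\ge\frac12\int K$.

Estimator (1) multiplies the $k$th empirical Fourier coefficient by

$$\lambda_k=\lambda_k(h)=\widehat{K^T}(kh)\big/\widehat{K^T}(0).$$

Let $f$ be square integrable and $\varphi_k=\mathrm E\,e^{-ikX_1}$. By Parseval's identity, $\mathrm{MISE}_n(K,h)=\mathrm E\int_0^{2\pi}(\hat f_n-f)^2$ satisfies

$$2\pi\,\mathrm{MISE}_n(K,h)=\sum_{k\in\mathbb Z}|\varphi_k|^2|1-\lambda_k|^2+\frac1n\sum_{k\in\mathbb Z}(1-|\varphi_k|^2)|\lambda_k|^2.\tag{2}$$

Moreover, as $h\to0$,

$$\sup_k|\lambda_k|\le C,\qquad \sum_k|\lambda_k|^2=\frac{2\pi d_h(K)^2}{h}\int_{-T}^TK^2\asymp\frac1h.\tag{3}$$

We consider densities for which there are $\alpha\ge1$, $\beta\ge0$ and $0<b_1\le1\le b_2$ such that

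$$b_1\psi(k)\le-\log|\varphi_k|\le b_2\psi(k)\quad(k\ge1),\qquad\psi(x)=x^\alpha(\log ex)^\beta.\tag{4}$$

Non-uniform wrapped Cauchy, von Mises and wrapped normal densities satisfy (4) with $(\alpha,\beta)=(1,0)$, $(1,1)$ and $(2,0)$, respectively. In the second case this follows from $I_k(\kappa)\sim(\kappa/2)^k/k!$.

Define $m_n$ by $\psi(m_n)=\log n$. As $\psi(x)/x$ is nondecreasing and at least 1 on $[1,\infty[$, for large $n$ we have

$$|\varphi_k|^2\ge n^{-1/4}\ \text{ for }|k|\le\frac{m_n}{8b_2},\qquad\sum_{|k|>m_n/b_1}|\varphi_k|^2\le Cn^{-2}.\tag{5}$$

Formula (2) holds for any convolution estimator with multipliers $\lambda_k$. Its $k$th term is at least $|\varphi_k|^2(1-|\varphi_k|^2)/(1+(n-1)|\varphi_k|^2)$ (Watson, 1969). Hence, by (5), no such estimator has a MISE of smaller order than $m_n/n$. This order is attained by wrapping the trapezoidal kernel with $h=b_1/m_n$, for which $\lambda_k=1$ if $|k|\le1/h$ and $\lambda_k=0$ if $|k|\ge2/h$. So $m_n/n$ is our benchmark.

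## 3 An obstruction for all kernels

For $0<\delta\le1/e$, we call a bandwidth $h$ *$\delta$-flat* if

$$|\lambda_k(h)-1|\le\delta^{4\delta/h}\quad\text{for all }|k|\le\delta/h.$$

Since $\delta\log(1/\delta)$ increases on $]0,1/e]$, this property is preserved when $\delta$ decreases. The main point of this section is that a $\delta$-flat bandwidth forces the flat top of a kernel to be longer by an amount of order $\delta^2$. We begin by encoding the truncation error in an analytic function.

**Lemma 1.** *Let $L$ be integrable with $\widehat L=a$ on $[-c,c]$, $c>0$, and let $T=\pi/h$. There is an analytic function $D$ on $\Omega=\mathbb C\setminus\{\xi\in\mathbb R:|\xi|\ge c\}$ such that $|D|\le4\|L\|_1$ and*

$$D(kh)=(-1)^k\big(\widehat{L^T}(kh)-a\big),\qquad|kh|<c.$$

*It has continuous boundary values $D_+$ and $D_-$ from the upper and lower half-planes, and $D_-(\xi)-D_+(\xi)=2i\sin(T\xi)(a-\widehat L(\xi))$.*

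**Proof:** Let $H$ be the measure with mass $a$ at the origin and density $-L$ elsewhere. Define $\mu$ by $\int g\,d\mu=\int(g(u-T)-g(u+T))\,dH(u)$. Then $\|\mu\|\le4\|L\|_1$ and $\widehat\mu(\xi)=2i\sin(T\xi)(a-\widehat L(\xi))$. Put

$$D(\zeta)=\int_{u>0}e^{-i\zeta u}d\mu(u)\quad(\operatorname{Im}\zeta<0),\qquad D(\zeta)=-\int_{u<0}e^{-i\zeta u}d\mu(u)\quad(\operatorname{Im}\zeta>0).$$

The jump $D_--D_+=\widehat\mu$ vanishes on $]-c,c[$, so $D$ is analytic on $\Omega$ by Morera's theorem. Finally, $e^{\pm ikhT}=(-1)^k$ gives $D(kh)=-(-1)^k\int_{-T}^Te^{-ikhu}dH(u)$. ■

**Lemma 2.** *For every $c^*\ge1$ there are $\kappa,\delta^*\in\,]0,e^{-3}]$ and $C$ with the following property. Let $L$ be real, with $\|L\|_1\le2$ and $\widehat L$ constant on $[-c,c]$, where $0\le c\le c^*$. Let $0<\delta\le\delta^*$, $S\ge1/(\kappa\delta^2)$ and $T=\pi/h\ge S^3$, and assume that*

$$|\widehat{L^T}(kh)-\widehat{L^T}(0)|\le\delta^{\delta T}\quad\text{for }|kh|\le\delta.\tag{6}$$

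*Then, with $\tau=\int_{S<|u|<3T}|L|$,*

$$|\widehat{L^S}(\xi)-\widehat{L^S}(0)|\le C(S^{-1}+\tau)\quad\text{for }|\xi|\le c+\kappa\delta^2.$$

**Proof:** Put $\eta=\kappa\delta^2$. Note that $\delta T\ge S^2$, which is large when $\delta^*$ is small, and that $\widehat{L^S}$ is $2S$-Lipschitz.

If $c\le\delta/2$, every $|\xi|\le c+\eta$ is within $h$ of a point $kh\in[-\delta,\delta]$. The difference to be estimated is then at most $2Sh+2\tau+\delta^{\delta T}$, which suffices. From now on $c>\delta/2$, so that $\eta\le c/4$.

Take $D$ from Lemma 1 and put $b=\widehat{L^T}(0)-a$. The function $z(\zeta)=\sqrt{(c-\zeta)/(c+\zeta)}$ maps $\Omega$ conformally onto the right half-plane. Let $\Gamma$ consist of the points $kh\in[-\delta/4,\delta/4]$ with $k$ of a given parity. Their number $q$ lies between $\delta T/16$ and $\delta T/6$. By (6), the function $F=D-(-1)^kb$ satisfies $|F|\le\delta^{\delta T}$ on $\Gamma$, and $|F|\le12$ on $\Omega$. Put

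$$B(\zeta)=\prod_{\gamma\in\Gamma}\frac{z(\zeta)-z(\gamma)}{z(\zeta)+z(\gamma)},$$

and let $B_\gamma$ be this product without the factor indexed by $\gamma$.

Since $\Gamma\subset[-c/2,c/2]$, we have $z(\gamma)\in[1/\sqrt3,\sqrt3]$, and the factor indexed by $\gamma'$ has modulus at least $|\gamma-\gamma'|/(3c^*)$ at $\gamma$. The points of $\Gamma$ are $2h$ apart, and $s!\,(q-1-s)!\ge((q-1)/2e)^{q-1}$ for $0\le s<q$. Therefore, for some $\kappa_1>0$ depending only on $c^*$, and for $\delta^*\le\kappa_1$,

$$|B_\gamma(\gamma)|\ge(\kappa_1\delta)^{q-1}\ge\delta^{\delta T/3}.$$

The interpolant $F_1=\sum_\gamma F(\gamma)B_\gamma/B_\gamma(\gamma)$ is thus bounded on $\Omega$ by $q\delta^{2\delta T/3}\le e^{-\delta T}$. As $F-F_1$ vanishes on $\Gamma$, the maximum principle gives $|F|\le13|B|+e^{-\delta T}$.

For $\operatorname{Re}\zeta\ge0$ we have $|z|\le1$. The identity

$$\Big|\frac{z-z(\gamma)}{z+z(\gamma)}\Big|^2=1-\frac{4z(\gamma)\operatorname{Re}z}{|z+z(\gamma)|^2}$$

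then yields $|B|\le\exp(-\frac25q\operatorname{Re}z)$. Averaging over the two parities eliminates $b$, and we obtain

$$|D(\zeta)|\le14\exp\big(-\delta T\operatorname{Re}z(\zeta)/40\big),\qquad\operatorname{Re}\zeta\ge0.\tag{7}$$

Now let $\zeta=x+iy\in\Omega$ with $0\le x\le c+2\eta$ and $|y|\le\eta$. We have $z^2=(c^2-|\zeta|^2-2icy)/|c+\zeta|^2$.

- If $|\zeta|\le c$, then $\operatorname{Re}z\ge|z|/\sqrt2\ge\frac12\sqrt{|y|/c}$.
- If $|\zeta|>c$, then $|z|^2\le3\eta/c$ and $2|z|\operatorname{Re}z\ge|\operatorname{Im}z^2|\ge2|y|/(9c)$.

In both cases $\operatorname{Re}z\ge|y|/(16\sqrt{c\eta})$. Choosing $\kappa=1/(1280^2c^*)$, we deduce from (7) that $|D(\zeta)|\le14e^{-2T|y|}$.

Fix $0\le\xi\le c+\eta$ and let $I=[\xi,\xi+S^{-2}]$. Cauchy's theorem, applied to $D(\zeta)e^{-iT\zeta}$ on the rectangles of height $\eta$ above and below $I$, gives $|\int_ID_\pm(t)e^{-iTt}dt|\le C/T$. Subtracting the two integrals, with $H$ as in the proof of Lemma 1, we get

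$$\Big|\int\Theta\,dH\Big|\le\frac CT,\qquad\Theta(u)=\int_I\big(e^{-itu}-e^{-it(u+2T)}\big)dt.$$

We have $|\Theta(u)|\le3/T$ for $|u|\ge3T$, and $|\Theta(u)|\le2S^{-2}$ everywhere. For $|u|\le S$ we have $|\Theta(u)-\int_Ie^{-itu}dt|\le2/T$. Hence

$$\Big|\int_I\big(a-\widehat{L^S}(t)\big)dt\Big|\le\frac CT+\frac{2\tau}{S^2}.$$

By the Lipschitz bound and $T\ge S^3$, it follows that $|a-\widehat{L^S}(\xi)|\le C/S+2\tau$. This includes $\xi=0$, and negative $\xi$ are covered by conjugation. ■

The lemma can only be reapplied to a function whose Fourier transform is exactly flat. Restoring this situation takes a bounded number of exponentiations of the scale, which is the origin of $\log^*$.

**Theorem 1.** *Let $K$ be any kernel.*

*a) For each $\delta\in\,]0,1/e]$, no sequence of $\delta$-flat bandwidths tends to zero.*

*b) Let $(\delta_l)$ be a nonincreasing sequence in $]0,1/e]$. If for every large $x$ there is a $\delta_{\log^*x}$-flat bandwidth $h$ with $x\le\pi/h\le x^2$, then $\sum_l\delta_l^2<\infty$.*

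**Proof:** We may assume that $\|K\|_1=1$. A $\delta$-flat bandwidth $h\le\delta$ then satisfies

$$|\widehat{K^T}(kh)-\widehat{K^T}(0)|\le\tfrac12\delta^{\delta T}\quad\text{for }|kh|\le\delta.\tag{8}$$

a) Let $[-c,c]$ be the largest symmetric interval on which $\widehat K$ is constant. It is bounded, because $\widehat K(0)>0$ and $\widehat K$ vanishes at infinity. Suppose that $\delta$-flat bandwidths tend to zero. After decreasing $\delta$, we apply Lemma 2 with $L=K$ and $S=T^{1/3}\to\infty$. It shows that $\widehat K$ is constant for $|\xi|\le c+\kappa\delta^2$, a contradiction.

b) By a), $\delta_l\to0$. Let $c(R)$ be the supremum of the $c\ge0$ for which some real function $L$ satisfies

$$\|L\|_1\le2,\qquad\widehat L\text{ is constant on }[-c,c],\qquad\int_{-R}^R|L-K|\le1/R.\tag{9}$$

This is a nonincreasing function of $R$, and it is at most some $c^*\ge1$ for large $R$. Indeed, suppose that (9) holds for a fixed $c$ and functions $L_R$ with $R\to\infty$. For integrable $g$ supported in $[-c,c]$ with $\int g=0$, we get $0=\int L_R\widehat g\to\int K\widehat g=\int\widehat Kg$. So $\widehat K$ is constant on $[-c,c]$, which fails for large $c$.

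We claim that, for all large $l$ such that $\delta:=\delta_{l+4}\ge1/l$,

$$c(t_l)\ge c(t_{l+4})+\kappa\delta^2/2.\tag{10}$$

Put $R=t_l$ and $R'=t_{l+4}$, and let $c$ and $L$ satisfy (9) with $R'$ in place of $R$. The sets $\{S<|u|<S^7\}$, with $S=R^{7^s}$ and $s=1,\dots,R^5$, are disjoint. We fix one on which the integral of $|K|$ is at most $R^{-5}$. For large $l$ we have $\log_2\log_2S^7\le R^6\le2^R$, and so $S^7\le t_{l+3}$.

By hypothesis there is a $\delta$-flat bandwidth with $S^3\le T\le S^6$. Since $3T\le S^7$, we have $R'\ge8^T$, whence $2/R'\le\frac12\delta^{\delta T}$. Therefore (8) implies (6) for $L$. Lemma 2 applies with $\tau\le R^{-5}+1/R'$, and gives

$$|\widehat{K^S}(\xi)-\widehat{K^S}(0)|\le CR^{-5}\quad\text{for }|\xi|\le c':=c+\kappa\delta^2.$$

It remains to make this flatness exact. Let $\epsilon=R^{-2}\le\kappa\delta^2/2$ and $K_1(u)=K^S(u)\sin(\epsilon u)/(\epsilon u)$. Then $\widehat{K_1}(\xi)$ is the mean of $\widehat{K^S}$ over $[\xi-\epsilon,\xi+\epsilon]$. Define $g=\widehat{K_1}-\widehat{K^S}(0)$ for $|\xi|\le c'-\epsilon$, put $g=0$ for $|\xi|\ge c'$, and interpolate linearly in between. Then $|g|\le CR^{-5}$ and $|g'|\le CR^{-3}$.

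By the Cauchy–Schwarz inequality and Plancherel's theorem, $g=\widehat G$ for a real $G$ with

$$\|G\|_1\le C(\|g\|_2+\|g'\|_2)\le CR^{-3}.$$

The function $K_1-G$ has norm at most 2, and its transform is constant for $|\xi|\le c'-\epsilon$. Also,

$$\int_{-R}^R|K_1-G-K|\le(\epsilon R)^2+CR^{-3}\le1/R.$$

This proves (10).

For large $l$, the differences $c(t_l)-c(t_{l+4})$ are nonnegative and have sum at most $4c^*$. The indices with $\delta_{l+4}<1/l$ also make a finite contribution to $\sum\delta_l^2$. ■

## 4 Kernels that reach the bound

We now prove a converse of Theorem 1 in which the flatness is exact. Two estimates are needed. The first is an inequality of Bernstein–Walsh type (see Walsh, 1969). We put $C_0=1000$.

**Lemma 3.** *Let $r$ be a rational function vanishing at infinity, with at most $3p$ poles, all simple and in $[-\frac12,\frac12]$. Let $2\le c\le3$ and $M=\sup_{\xi\ge c}|r(\xi)|$. For $x\ge1$ and real $y$,*

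$$|r(x+iy)|\le M\exp\Big(C_0p\sqrt{(c-x)_++|y|}\Big).$$

*For $x>c$ we also have*

$$|r(x+iy)|\le M\exp\Big(\frac{C_0p|y|}{2\sqrt{x-c}}\Big).$$

**Proof:** Write $\zeta=x+iy$ and $z=\sqrt{c-\zeta}$. The poles $\zeta_k$ correspond to points $z_k\in[1,2]$. The maximum principle in the half-plane $\operatorname{Re}z>0$ gives $|r(\zeta)|\le M\prod_k|z+z_k|/|z-z_k|$.

Since $|z-z_k||z+z_k|=|\zeta-\zeta_k|\ge\frac12$ and $|z+z_k|\le|z-z_k|+4$, we have $|z-z_k|\ge\frac19$. Each factor is therefore at most $\exp(2z_k\operatorname{Re}z/|z-z_k|^2)\le\exp(324\operatorname{Re}z)$. Both bounds now follow from $(\operatorname{Re}z)^2=(|c-\zeta|+c-x)/2$. ■

The second estimate concerns a windowed sinc function, as used in regularised sampling formulas (compare Schmeisser and Stenger, 2007). For $\eta,a,N>0$, let $\omega_{\eta,a,N}$ be the smooth function that vanishes for $|s|\ge\eta$ and is given by

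$$\omega_{\eta,a,N}(s)=\frac{\sin(as)}{\pi s}\exp\Big(-\frac{Ns^2}{\eta^2-s^2}\Big),\qquad|s|<\eta.$$

Let $\Diamond_\eta=\{s\in\mathbb C:|\operatorname{Re}s|+|\operatorname{Im}s|\le\eta\}$.

**Lemma 4.** *Let $F$ be analytic near $\Diamond_\eta$, with $|F(s)|\le Me^{b|\operatorname{Im}s|}$ on $\Diamond_\eta$, where $b\ge0$. If $x$ is real and $d=\big||x|-a\big|-b>0$, then*

$$\Big|\int\omega_{\eta,a,N}(s)e^{ixs}F(s)\,ds-F(0)\mathbb 1(|x|<a)\Big|\le2M\exp\big(N-\sqrt{N\eta d}\big).$$

**Proof:** Write $e^{ixs}\sin(as)/(\pi s)=(e^{i(x+a)s}-e^{i(x-a)s})/(2\pi is)$, and treat the two integrals as principal values. For $y=x\pm a$, move the path to the upper half of $\partial\Diamond_\eta$ if $y>0$, and to the lower half if $y<0$. The half-residues $\frac12\operatorname{sgn}(y)F(0)$ produce the main term.

The window equals $\exp(N-N\eta^2/(\eta^2-s^2))$, and

$$\frac{\eta^2}{\eta^2-s^2}=\frac\eta2\Big(\frac1{\eta-s}+\frac1{\eta+s}\Big).$$

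The real part of this expression is positive inside $\Diamond_\eta$, so the endpoints cause no difficulty. On the boundary it is at least $\eta/(4t)$, where $t=|\operatorname{Im}s|$. There each integrand is bounded by

$$\frac{M}{2\pi|s|}\exp\Big(N-\frac{N\eta}{4t}-dt\Big)\le\frac M{2\pi|s|}\exp\big(N-\sqrt{N\eta d}\big).$$

On each path $\int|ds|/|s|\le4$, which completes the proof. ■

The construction rests on a simple observation. A wave $e^{i\gamma u}$ with $\gamma\in2^{-j-1}\mathbb Z$ and $|\gamma|>1$ can correct the low frequencies at bandwidth $2^{-j}$ without affecting them at any smaller dyadic bandwidth. Such waves are not integrable and must be cut off, but this can be postponed to an exponentially larger scale. One whole tower of scales then uses up only $O(\delta^2)$ of the flat top. A boundary layer of relative width $\delta^2$ is familiar from the study of polynomials bounded on a grid (Coppersmith and Rivlin, 1992; Rakhmanov, 2007).

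**Theorem 2.** *Let $(\delta_l)$ be positive and nonincreasing, with $\sum_l\delta_l^2<\infty$. There is a symmetric kernel $K$, with $|K(u)|\le C/(1+u^2)$ and $\widehat K=1$ on $[-1,1]$, such that for all large $j$*

$$\int_{-\pi2^j}^{\pi2^j}K(u)e^{-ik2^{-j}u}du=1\quad\text{for all integers }|k|\le2^j\delta_{\log^*2^j}.\tag{11}$$

**Proof:** Replacing $\delta_l$ by $\max_{s\le l}2^{s-l}\delta_s$, which is still nonincreasing and square summable, we may assume that $\delta_{l+1}\ge\delta_l/2$.

Put $j_0=32$ and $j_{l+1}=2^{j_l/4}$, and write $l(j)=l$ when $j_l\le j<j_{l+1}$. By induction $j_l\ge8t_l$, so $l(j)\le\log^*2^j$. It is thus enough to prove (11) for $|k|\le p_j:=\lfloor2^j\delta_{l(j)}\rfloor$. Set

$$T_j=\pi2^j,\qquad\eta_l=(100C_0\delta_l)^2,\qquad c_l=2+3\sum_{s\ge l}\eta_s,$$

$$J(j)=2^{\lceil j/3\rceil},\qquad\Lambda_j=16^{J(j)}\le\exp(6\cdot2^{j/3}).$$

All the indices $j,\nu$ below are at least $j_{l_0}$, where $l_0$ is large and depends only on $(\delta_l)$. In particular, we may assume that $c_{l_0}\le5/2$, $p_j\ge1$ and $\eta_{l(j)}\ge1/j$.

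We argue by duality. Consider finite sums

$$Q(u)=\sum_j\mathbb 1(|u|\le T_j)\sum_{|k|\le p_j}a_{jk}e^{-ik2^{-j}u}.$$

Their transforms are

$$\Phi(\xi):=\int Q(u)e^{i\xi u}du=\sum_j\sin(T_j\xi)\,r_j(\xi),\qquad r_j(\xi)=\sum_{|k|\le p_j}\frac{2(-1)^ka_{jk}}{\xi-k2^{-j}}.$$

Let $\mathcal B$ be the set of complex functions $G$ with $|G(u)|\le1/(1+u^2)$ and $\widehat G=0$ on $[-1,1]$. Put

$$\|Q\|_*=\sup_{G\in\mathcal B}\Big|\int GQ\Big|,\qquad M_j=\sup_{\xi\ge c_{l(j)}}|r_j(\xi)|.$$

In the first three steps we prove that

$$M_j\le2\Lambda_j\|Q\|_*\quad\text{for all }j.\tag{12}$$

To this end, fix $j$ and write $l=l(j)$, $\eta=\eta_l$, $T=T_j$ and $J=J(j)$. Fix also $\xi\ge c_l$.

*Step 1: sampling.* Let $\Delta=2^{-j-1}$, $N=\eta T/16\ge2^j/(6j)$ and $\omega_1=\omega_{\eta,T/4,N}$. Let $\rho$ be the measure that gives mass $2i\Delta\,\omega_1(\gamma-\xi)e^{-iT\gamma}$ to each $\gamma\in\Delta\mathbb Z$. It is supported in $[\xi-\eta,\xi+\eta]$, and $\|\rho\|\le T$.

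On $\Delta\mathbb Z$ we have $\sin(T_\nu\gamma)=0$ for all $\nu>j$. Poisson's summation formula therefore gives

$$\int\Phi\,d\rho=\sum_{\nu\le j}\sum_\pm\sum_{m\in\mathbb Z}\pm e^{ix\xi}\int\omega_1(s)e^{ixs}r_\nu(\xi+s)\,ds,\qquad x=\pm T_\nu-T+4mT.$$

In one term $x=0$, namely the one with $\nu=j$, the plus sign and $m=0$. In all the others $|x|\ge(1+|m|)T/2$. Hence Lemma 4, with $b=0$, applies to every term with $d\ge(1+|m|)T/4$, that is, with $\sqrt{N\eta d}\ge2N\sqrt{1+|m|}$.

By Lemma 3, on $\xi+\Diamond_\eta$ we have

$$|r_\nu|\le M_\nu\exp\Big(C_0p_\nu\sqrt{c_{l(\nu)}-c_l+\eta}\Big).$$

The exponent is at most $N/2$, as we now check.

- If $l(\nu)\ge l-1$, then $p_\nu\le2\delta_l2^j$ and $c_{l(\nu)}-c_l\le12\eta$. The exponent is at most $2\sqrt{13}\,\eta2^j/100\le N/2$.
- If $l(\nu)\le l-2$, then $p_\nu\le2^{j_{l-1}}=j_l^4\le j^4$. The exponent is at most $C_0j^4\le N/2$.

Summing over $m$, we obtain

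$$\Big|\int\Phi\,d\rho-r_j(\xi)\Big|\le Ce^{-N/2}\sum_{\nu\le j}M_\nu.\tag{13}$$

*Step 2: cutting off.* Let $\omega_2=\omega_{\eta,a,1}$ with $a=\frac32T_J$. For $\gamma$ in the support of $\rho$, we apply Lemma 4 to $F(s)=r_\nu(\gamma+s)$ and $x=\pm T_\nu$. Note that $|T_\nu-a|\ge\max(T_\nu,T_J)/4$.

- If $\nu\le J/4$, the first bound of Lemma 3 allows $b=0$ and $M=M_\nu\exp(C_02^{J/4})$.
- If $\nu>J/4$, then $\nu>2^{j/4}\ge j_{l+1}$, so that $l(\nu)\ge l+1$. On $\gamma+\Diamond_\eta$ the real part is at least $c_l-2\eta\ge c_{l(\nu)}+\eta$. The second bound of Lemma 3 allows $M=M_\nu$ and $b=C_0p_\nu/(2\sqrt\eta)\le T_\nu/8$.

In both cases $d\ge\max(T_\nu,T_J)/8$. Since $\eta\ge1/J$ and $J$ is large, the error in Lemma 4 is at most

$$2M_\nu\exp\Big(1+C_02^{J/4}-\sqrt{2^{\max(\nu,J)}/(3J)}\Big)\le M_\nu\exp(-2^{2\nu/5}).$$

The main terms add up to $\sum_{\nu\le J}\sin(T_\nu\gamma)r_\nu(\gamma)$. This equals $\Phi(\gamma)$, because $J\ge j$ and $\gamma\in\Delta\mathbb Z$. Thus $g=\rho*\omega_2$ satisfies

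$$\Big|\int g\Phi-\int\Phi\,d\rho\Big|\le T\sum_\nu M_\nu\exp(-2^{2\nu/5}).\tag{14}$$

*Step 3: proof of (12).* Put $G(u)=\int g(t)e^{itu}dt$, so that $\int GQ=\int g\Phi$. The transform $\widehat G=2\pi g$ is supported in $[c_l-2\eta,\infty[\,\subset\,]1,\infty[$. Moreover,

$$(1+u^2)|G(u)|\le\|g\|_1+\|g''\|_1\le T(\|\omega_2\|_1+\|\omega_2''\|_1)\le CTa^3\le\Lambda_j.$$

Hence $G/\Lambda_j\in\mathcal B$. Let $M^*=\max_\nu M_\nu/\Lambda_\nu$, which is finite. The sequence $\Lambda_\nu$ is nondecreasing and $T\le\Lambda_j$, so (13) and (14) give

$$\frac{M_j}{\Lambda_j}\le\|Q\|_*+M^*\Big(Cje^{-N/2}+\sum_{\nu\ge j_{l_0}}\exp\big(6\cdot2^{\nu/3}-2^{2\nu/5}\big)\Big).$$

For large $l_0$, the bracket is at most $1/2$ for every $j$. This proves (12). Replacing $Q(u)$ by $Q(-u)$ shows that the same bound holds for $|r_j|$ on $]-\infty,-c_{l(j)}]$.

*Step 4: the kernel.* Let $\chi(\xi)=\exp(-1/(\xi^2-16))$ for $|\xi|>4$, and $\chi(\xi)=0$ otherwise. Define $K_0$ by $\widehat{K_0}=1-\chi$. This smooth function and its second derivative are integrable, so $|K_0(u)|\le C/(1+u^2)$. By Fourier inversion,

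$$Q(0)-\int K_0Q=\frac1{2\pi}\sum_j\int_{|\xi|>4}\chi(\xi)\sin(T_j\xi)r_j(\xi)\,d\xi,$$

where the integrals are improper.

In $\int_4^\infty\chi(\xi)e^{\pm iT_j\xi}r_j(\xi)\,d\xi$, we turn the path to the ray $\xi=4+(1\pm i)t$, $t>0$. Jordan's lemma permits this, since $|\chi|\le1$ in the sector and $r_j$ vanishes at infinity. On the ray, $|\chi|\le e^{-1/(21t)}$ for $t\le1$, and $|r_j|\le M_je^{T_jt/2}$ by Lemma 3. The integral is therefore at most $CM_j\exp(-\sqrt{T_j}/4)$ in modulus. The negative half-line is treated in the same way. By (12),

$$\Big|Q(0)-\int K_0Q\Big|\le C\sum_j\Lambda_je^{-\sqrt{T_j}/4}\,\|Q\|_*=C'\|Q\|_*,\tag{15}$$

with $C'<\infty$ independent of $Q$.

The set $C'\mathcal B$ is convex, balanced and weakly compact in $L^2(\mathbb R)$. By (15) and the separation theorem in finite dimension, any finite family of the equations (11), with $j\ge j_{l_0}$ and $|k|\le p_j$, is satisfied by $K_0+G$ for some $G\in C'\mathcal B$. By compactness, a single $G$ satisfies them all. These equations, and the identity $\widehat{K_0}+\widehat G=1$ on $[-1,1]$, are preserved by conjugation and by reflection. We take for $K$ the even part of $\operatorname{Re}(K_0+G)$. ■

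By Theorem 1, the condition $\sum\delta_l^2<\infty$ is also necessary for (11). For the kernel of Theorem 2 and large $j$, the estimator with $h=2^{-j}$ is exactly unbiased for all trigonometric polynomial densities of degree at most $2^j\delta_{\log^*2^j}$. More generally, (2) and (3) give, for every square integrable density,

$$\mathrm{MISE}_n(K,2^{-j})\le C\Big(\sum_{|k|>2^j\delta_{\log^*2^j}}|\varphi_k|^2+\frac{2^j}n\Big).\tag{16}$$

## 5 Rates of convergence

We can now describe the possible losses with respect to the benchmark $m_n/n$.

**Theorem 3.** *Let $f$ satisfy (4).*

*a) For every kernel $K$ and every sequence $h_n\to0$,*

$$\frac n{m_n}\,\mathrm{MISE}_n(K,h_n)\to\infty.$$

*b) Let $w(l)\ge2$ be nondecreasing, with $w(l)=O(l)$. Put $v=w\log w$ if $(\alpha,\beta)=(1,0)$, and $v=w$ otherwise. There exist a kernel $K$ and a sequence $h_n\to0$ such that*

$$\mathrm{MISE}_n(K,h_n)=O\Big(\frac{m_n}n\,w(\log^*n)\Big)\tag{17}$$

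*if and only if*

$$\sum_l\frac1{v(l)^2}<\infty.$$

*When the series converges, $K$ can be chosen to depend only on the sequence $v$.*

**Proof:** Suppose that $2\pi\,\mathrm{MISE}_n(K,h_n)\le Wm_n/n$, where $1\le W=O(\log^*n)$ and $n$ is large. Then $Wm_n\le n^{1/4}$. The first sum in (2), together with (5), shows that

$$|\lambda_k-1|\le n^{-1/4}\quad\text{for }|k|\le m_n/(8b_2).$$

In particular, $\sum|\lambda_k|^2\ge m_n/C$. The second sum in (2) shows that $\sum|\lambda_k|^2\le CWm_n$. By (3), there is thus a constant $C_1$ such that

$$m_n/C_1\le1/h_n\le C_1Wm_n.\tag{18}$$

It follows that $h_n$ is $\delta$-flat whenever $\delta\le1/e$ and

$$8b_2C_1W\delta\le1,\qquad16C_1W\delta\log(1/\delta)\le\psi(m_n)/m_n.\tag{19}$$

If a) failed, we could take $W$ constant along a subsequence. Since $\psi(m_n)/m_n\ge1$, a fixed small $\delta$ would satisfy (19). This contradicts Theorem 1a).

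Next assume (17), and take for $W$ a constant multiple of $w(\log^*n)$. Given a large $x$, let $n$ be the least integer with $m_n\ge x^{3/2}$. Then $m_n\le x^{3/2}+1$ and $\log^*n\le\log^*x+2$. By (18), $x\le\pi/h_n\le x^2$.

Put $\delta_l=\epsilon/v(l+2)$, with $\epsilon>0$ small and fixed. We check that $\delta=\delta_{\log^*x}$ satisfies (19).

- If $v=w\log w$, both left-hand sides are $O(\epsilon\log(1/\epsilon))$, uniformly in $x$.
- If $v=w$, the first is $O(\epsilon)$ and the second is $O(\log\log^*x)$. In this case $\psi(m_n)/m_n$ exceeds a positive power of $\log x$.

Theorem 1b) now gives $\sum v(l)^{-2}<\infty$.

Conversely, let the series converge, and take $K$ from Theorem 2 with $\delta_l=1/v(l)$. Write $w=w(\log^*n)$, and choose $h=h_n=2^{-j}$ with

$$m_nw/b_1\le2^j<2m_nw/b_1.$$

For large $n$ we have $2^j\le n$, and so $\lambda_k=1$ for $|k|\le p:=\lfloor2^j/v(\log^*n)\rfloor$. By (3), the variance term in (2) is $O(m_nw/n)$. If $v=w$, then $|k|>p$ implies $|k|>m_n/b_1$, and the bias term is $O(n^{-2})$ by (5).

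There remains the case $(\alpha,\beta)=(1,0)$. Here $m_n=\log n$, $w\to\infty$ and $p+1>\log n/\log w$. Apply Lemma 1 with $L=K$ and $a=c=1$. By (11), the function $D$ vanishes at $h,2h,\dots,ph$, and $|D(kh)|=|\lambda_k-1|$ for $|kh|<1$. It is bounded and analytic in the unit disc, so Schwarz's lemma gives, for $p<k\le1/(4h)$,

$$|\lambda_k-1|\le C\prod_{s=1}^p\frac{kh-sh}{1-skh^2}\le C(4kh)^p.$$

By (3), the last bound also holds for $k>1/(4h)$. We have $k^{2p}e^{-b_1k}\le(2p/eb_1)^{2p}$ and $ph\le1/(w\log w)$. For large $n$, the bias term is therefore at most

$$C\sum_{k>p}e^{-2b_1k}(4kh)^{2p}\le C\Big(\frac{8ph}{eb_1}\Big)^{2p}\le Cw^{-2p}\le\frac{Cw^2}{n^2}.$$

This proves (17). ■

The table in the Introduction follows on taking $w(l)=\max(2,l^\sigma)$ with $0<\sigma\le1$; the other values of $\sigma$ follow by monotonicity. The two kinds of behaviour at $\sigma=1/2$ correspond to the divergence of $\sum1/l$ and the convergence of $\sum1/(l\log^2l)$.

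## 6 Conclusion

For the analytic densities in (4), truncating a kernel is never as efficient as wrapping a flat-top one, however the kernel and the vanishing bandwidths are chosen. Theorem 3 identifies the unavoidable loss as essentially $\sqrt{\log^*n}$, and inequality (16) shows that the kernels achieving it are not tailored to a particular density.

The result concerns the limits of the method and does not propose a kernel for practical use. The kernel of Theorem 2 is obtained by duality, and its constants are large. The lower bound uses the integrability of $K$, so it does not cover the sinc function. Nor have we treated the standard circular estimator based on $1-\cos\theta$, for which the periodic cancellation used in Section 4 is not available.
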